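\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary proof of concentration for the spectral measure of
Wishart matrices built from independent rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Guntuboyina and Leeb proved two concentration inequalities for the spectral
measure of $X'X/m$ when the $m$ rows of $X$ are independent. One is for
bounded entries and test functions $f$ with $x\mapsto f(x^2)$ convex and
Lipschitz, and the other is for $f$ of bounded variation. We derive both from
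eigenvalue interlacing and the bounded difference inequality, without
Talagrand's inequality. In the first one, our argument also dispenses with
convexity and improves the constants.
\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of Guntuboyina and
Leeb~\citep[Theorem~1]{GL}. That theorem concerns the average of a function
$f$ over the eigenvalues of $X'X/m$, where $X$ is an $m\times n$ matrix with
independent rows and with arbitrary dependence inside a row. Its first part
treats bounded entries and functions for which $x\mapsto f(x^2)$ is convex
and Lipschitz; its second part treats functions of bounded variation. We
obtain both parts, the first in a stronger form, from one deterministic
estimate for the effect of exchanging a row; see Theorem~\ref{main} and
Lemma~\ref{swap}.

In~\citep{GL}, the two parts have different proofs. The first follows
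Guionnet and Zeitouni~\citep{GZ}: one embeds $X$ in a symmetric matrix of
order $m+n$, uses that trace functionals inherit convexity (Klein's lemma) and
the Lipschitz property from the test function, and applies a version of
Talagrand's convex concentration inequality~\citep{Tal} for independent
vectors. Polaczyk~\citep{Pol} takes the same route for matrices made of
independent blocks. The second part rests on interlacing and McDiarmid's
bounded difference inequality~\citep{McD}. That argument also appears in
Bordenave and Chafa\"{\i}~\citep[Lemma~4.18]{BC}, and El~Karoui~\citep{EK}
combines rank-one perturbations with Azuma's inequality to treat Stieltjes
transforms. Further exponential inequalities for Wishart matrices, under
independence of the entries and under weaker conditions, are due to
Delyon~\citep{Del}. [We have not compared our bounds with the full text of
that paper, and claim no priority for the removal of convexity.]

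Our contribution is to show that the elementary method of the second part
already proves the first. When a row is exchanged, the singular values of $X$
move across intervals that do not overlap, and a trace computation bounds the
total length of these intervals. This computation takes the place of the
embedding, of both facts about trace functionals, and of Talagrand's
inequality. For the second part, our proof is only a streamlined form of the
known one. The two classical tools that remain are proved below in a few lines
each.

\section{Results}

We use the notation and the numbering of the October 2008 version
of~\citep{GL}. For a real symmetric $n\times n$ matrix $M$ with eigenvalues
$\lambda_1(M)\leq\dots\leq\lambda_n(M)$, and for $f:\R\to\R$, put
$$
F_M(f) \quad=\quad \frac1n\sum_{j=1}^n f(\lambda_j(M)).
$$
If $f$ is the indicator of $(-\infty,\lambda]$, this is written
$F_M(\lambda)$. Let $L_f$ be the Lipschitz constant of $x\mapsto f(x^2)$, and
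let $V_f$ be the total variation of $f$ on $\R$, that is, the supremum of
$\sum_k|f(x_k)-f(x_{k-1})|$ over all finite nondecreasing sequences $(x_k)$.
We exclude the trivial case where $f$ is constant on $[0,\infty)$, so that
$L_f$ and $V_f$ are positive. A prime denotes transposition, $\|v\|$ is the
Euclidean norm of a vector $v$, and $\med Z$ is an arbitrary median of $Z$.

\begin{theorem}\label{main}
Consider $S=X'X/m$, where the real $m\times n$ random matrix $X$ has
independent rows. Let $f:\R\to\R$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] If $L_f<\infty$ and every row of $X$ has Euclidean norm at most
$\sqrt n$, then
\begin{align}
\P\left(|F_S(f)-\E F_S(f)|\geq\epsilon\right)
&\quad\leq\quad 2\exp\left[-\frac{n\epsilon^2}{L_f^2}\right],
\label{mean}\\
\P\left(|F_S(f)-\med F_S(f)|\geq\epsilon\right)
&\quad\leq\quad 2\exp\left[-\frac{n\epsilon^2}{4L_f^2}\right].
\label{median}
\end{align}
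\item[(ii)] If $V_f<\infty$, then, with no bound on the rows,
\begin{equation}\label{bv}
\P\left(|F_S(f)-\E F_S(f)|\geq\epsilon\right)
\quad\leq\quad 2\exp\left[-\frac{2n^2\epsilon^2}{mV_f^2}\right].
\end{equation}
This covers $F_S(\lambda)$, for any $\lambda\in\R$, with $V_f=1$.
\end{itemize}
\end{theorem}

Part (ii) is Theorem~1(ii) of~\citep{GL}. Theorem~1(i) of that paper assumes
that $|X_{i,j}|\leq1$ and that $x\mapsto f(x^2)$ is convex and Lipschitz, and
it bounds the probability in \eqref{median} by
$$
4\exp\left[-\frac{nm}{n+m}\,\frac{\epsilon^2}{8L_f^2}\right].
$$
Rows with entries in $[-1,1]$ have norm at most $\sqrt n$, and $nm/(n+m)<n$.
Hence \eqref{median} implies that result for all $m$, $n$, and $\epsilon$.
Under the original hypotheses, one can gain a further factor of two.

\begin{remark}\label{mono}
If, in Theorem~\ref{main}(i), $f$ is also monotone on $[0,\infty)$, then the
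exponents in \eqref{mean} and \eqref{median} can be doubled. This applies
whenever $x\mapsto f(x^2)$ is convex, since an even convex function is
nondecreasing on $[0,\infty)$.
\end{remark}

The construction in Example~2 of~\citep{GL} shows that the constant in the
resulting exponent $-2n\epsilon^2/L_f^2$, for deviations from the mean, is
best possible.

\begin{example}
Let $m=n$ be a power of two. Form $X$ from a Hadamard matrix of order $n$ by
keeping each row or replacing it with zero, according to independent tosses of
a fair coin. Then $S$ is the orthogonal projection onto the span of the rows
that are kept. For $f(x)=\sqrt{|x|}$, we have $L_f=1$, and $nF_S(f)$ counts
these rows. Suppose that
$\P(|F_S(f)-\E F_S(f)|\geq\epsilon)\leq K\exp[-\kappa n\epsilon^2]$ for all
such $n$ and all $\epsilon>0$, with fixed $K$ and $\kappa$. With
$\epsilon=x/(2\sqrt n)$, the central limit theorem gives
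$\P(|G|\geq x)\leq K\exp[-\kappa x^2/4]$ for a standard normal $G$ and every
$x>0$. Letting $x\to\infty$ shows that $\kappa\leq2$.
\end{example}

Theorem~\ref{main} comes from the following lemma. In the application, $A$ is
the contribution to $S$ of all rows but one, and $v$ and $w$ are two possible
values of the remaining row, divided by $\sqrt m$.

\begin{lemma}\label{swap}
Let $B=A+vv'$ and $C=A+ww'$, where $A$ is a symmetric positive semidefinite
$n\times n$ matrix and $v,w\in\R^n$. Then
\begin{align}
n\,|F_B(f)-F_C(f)| &\quad\leq\quad L_f\sqrt{\|v\|^2+\|w\|^2}
&&\text{if } L_f<\infty, \label{swapL}\\
n\,|F_B(f)-F_C(f)| &\quad\leq\quad V_f
&&\text{if } V_f<\infty. \label{swapV}
\end{align}
\end{lemma}

We do not claim these deterministic inequalities as new. Inequality
\eqref{swapV} is implicit in~\citep{GL}, and \eqref{swapL} can also be deduced
from the trace norm case of Mirsky's perturbation theorem for singular
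values~\citep{Mir}. Our proof uses neither result.

By \eqref{swapL}, exchanging a row in the setting of Theorem~\ref{main}(i)
changes $F_S(f)$ by at most $L_f\sqrt{2/(nm)}$. The Euclidean Lipschitz
estimate used in~\citep{GL} only gives a bound of order $L_f/\sqrt m$, from
which the bounded difference inequality yields no decay in $n$ or $m$. It is
the extra factor $1/\sqrt n$ that makes Talagrand's inequality unnecessary.
The gain relies on a row being a rank-one piece of $X$. Our argument does not
recover the result for general symmetric matrices in~\citep[Theorem~4]{GL}, nor
the faster rate that~\citep{GZ} obtains when all entries are independent.

\appendix

\section{Proofs}

We begin with the two classical tools and their usual proofs, and then turn to
Lemma~\ref{swap} and Theorem~\ref{main}. The first tool is Weyl's interlacing
inequality.

\begin{proposition}\label{inter}
If $A$ is a symmetric $n\times n$ matrix and $v\in\R^n$, then
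$\lambda_j(A)\leq\lambda_j(A+vv')\leq\lambda_{j+1}(A)$ for $j=1,\dots,n$,
where $\lambda_{n+1}(A)=\infty$.
\end{proposition}

\begin{proof}
By the Courant--Fischer formula, $\lambda_j(M)$ is the minimum, over
$j$-dimensional subspaces $U$, of $\max\{x'Mx: x\in U,\ \|x\|=1\}$. The first
inequality follows because $x'vv'x\geq0$. For $j<n$, the span of the first
$j+1$ eigenvectors of $A$ contains a $j$-dimensional subspace orthogonal to
$v$. Its unit vectors satisfy $x'(A+vv')x=x'Ax\leq\lambda_{j+1}(A)$, which
gives the second inequality.
\end{proof}

The second tool is McDiarmid's inequality~\citep{McD}, together with the
standard passage from the mean to a median.

\begin{proposition}\label{bdd}
Let $Z=h(Y_1,\dots,Y_m)$, where the $Y_i$ are independent with values in a
Borel set $\mathcal Y\subseteq\R^n$, and where the measurable function
$h:\mathcal Y^m\to\R$ changes by at most $c>0$ when any one argument is
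changed. Then, for $\epsilon>0$,
$$
\P(|Z-\E Z|\geq\epsilon)\leq 2e^{-2\epsilon^2/(mc^2)},
\qquad
\P(|Z-\med Z|\geq\epsilon)\leq 2e^{-\epsilon^2/(2mc^2)}.
$$
\end{proposition}

\begin{proof}
The variable $Z$ is bounded, and $Z-\E Z$ is the sum of the increments
$D_i=\E[Z|Y_1,\dots,Y_i]-\E[Z|Y_1,\dots,Y_{i-1}]$. Given $Y_1,\dots,Y_{i-1}$,
the increment $D_i$ has mean zero and, by independence, lies in an interval of
length $c$. Its conditional cumulant generating function $\psi$ therefore has
$\psi(0)=\psi'(0)=0$ and $\psi''\leq c^2/4$, because $\psi''(\theta)$ is the
variance of a tilted distribution on that interval. Thus
$\psi(\theta)\leq\theta^2c^2/8$, and successive conditioning gives
$\E e^{\theta(Z-\E Z)}\leq e^{m\theta^2c^2/8}$. By Markov's inequality with
$\theta=\pm4\epsilon/(mc^2)$, each of $\P(Z-\E Z\geq\epsilon)$ and
$\P(Z-\E Z\leq-\epsilon)$ is at most $e^{-2\epsilon^2/(mc^2)}$.

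In particular, the two tails at $\epsilon/2$ are each at most
$q=e^{-\epsilon^2/(2mc^2)}$. If $q\geq1/2$, the claim about the median is
trivial. If $q<1/2$, every median is within $\epsilon/2$ of $\E Z$, and so
$\P(|Z-\med Z|\geq\epsilon)\leq\P(|Z-\E Z|\geq\epsilon/2)\leq2q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{swap}]
Write the smaller and the larger of $\lambda_j(B)$ and $\lambda_j(C)$ as
$s_j^2$ and $t_j^2$, with $0\leq s_j\leq t_j$. Both eigenvalues lie between
$\lambda_j(A)$ and $\lambda_{j+1}(A)$ by Proposition~\ref{inter}, so
\begin{equation}\label{chain}
0\leq s_1\leq t_1\leq s_2\leq t_2\leq\dots\leq s_n\leq t_n.
\end{equation}
We have $n|F_B(f)-F_C(f)|\leq\sum_j|f(t_j^2)-f(s_j^2)|$. By \eqref{chain},
this sum is at most $V_f$, which is \eqref{swapV}.

The same sum is at most $L_f\sum_jd_j$, where $d_j=t_j-s_j$. By \eqref{chain},
$d_1+\dots+d_{j-1}\leq s_j$, and hence
$$
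\Big(\sum_j d_j\Big)^2
\;=\;\sum_j d_j\Big(d_j+2\sum_{k<j}d_k\Big)
\;\leq\;\sum_j d_j(d_j+2s_j)
\;=\;\sum_j(t_j^2-s_j^2).
$$
Since $s_j^2\geq\lambda_j(A)$, the last sum is at most
$$
\sum_j\big(t_j^2+s_j^2-2\lambda_j(A)\big)
\;=\;\tr B+\tr C-2\tr A
\;=\;\|v\|^2+\|w\|^2.
$$
This proves \eqref{swapL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $Y_1',\dots,Y_m'$ are the rows of $X$, then $S=\sum_kY_kY_k'/m$. The
eigenvalues of $S$ are continuous in the rows and $f$ is Borel on
$[0,\infty)$, so $F_S(f)$ is a measurable function of $Y_1,\dots,Y_m$.
Changing $Y_i$ from $y$ to $z$ is the situation of Lemma~\ref{swap}, with
$$
A=\frac1m\sum_{k\neq i}Y_kY_k',\qquad v=\frac{y}{\sqrt m},\qquad
w=\frac{z}{\sqrt m}.
$$
For (i), let $\mathcal Y$ be the closed ball of radius $\sqrt n$ about the
origin. By \eqref{swapL}, Proposition~\ref{bdd} applies with
$c=L_f\sqrt{2/(nm)}$. Then $mc^2=2L_f^2/n$, and we obtain \eqref{mean} and
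\eqref{median}. For (ii), let $\mathcal Y=\R^n$. By \eqref{swapV},
Proposition~\ref{bdd} applies with $c=V_f/n$, and we obtain \eqref{bv}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{mono}]
Replacing $f$ by $-f$ if necessary, assume that $f$ is nondecreasing on
$[0,\infty)$. Take $A$, $v$, and $w$ as in the proof of
Theorem~\ref{main}(i). The difference $F_{A+vv'}(f)-F_A(f)$ is nonnegative by
Proposition~\ref{inter}, and it is at most $L_f/\sqrt{nm}$ by \eqref{swapL}
applied to the vectors $v$ and $0$. The same holds with $w$ in place of $v$.
Thus $|F_{A+vv'}(f)-F_{A+ww'}(f)|\leq L_f/\sqrt{nm}$, and
Proposition~\ref{bdd} applies with $mc^2=L_f^2/n$.
\end{proof}

\end{document}
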